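# Node-Differentially Private Counting of Connected Components with Optimal Error in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an $\varepsilon$-node-differentially private algorithm for the number of connected components that is optimally accurate and runs in nearly linear time. Let $\Delta^*$ be the minimum, over the spanning forests of the input, of the maximum degree. Kalemaj, Raskhodnikova, Smith, and Tsourakakis (PODS 2023) obtained error $\Delta^*\cdot\widetilde O(\ln\ln n/\varepsilon)$ on $n$-node graphs using the ellipsoid method, and asked for a faster algorithm. Ours takes expected time $\widetilde O((n+m)/\varepsilon)$ on graphs with $m$ edges, for $\varepsilon\le 1$. With any constant confidence, its error is $O(\Delta^*\ln\ln(\Delta^*+2)/\varepsilon)$, independently of $n$. As $\Delta^*$ grows, the leading constant can be brought arbitrarily close to $1$, and we prove that no private algorithm has a constant below $1$.

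The algorithm uses Lipschitz underestimates of the size of a spanning forest in which degree constraints are replaced by a smooth penalty. We show that a fast approximate evaluation of these functions preserves pure differential privacy on all graphs.

## 1 Introduction

The number of connected components records how fragmented a network is, and it can be computed in linear time. When the nodes are people, its exact value may reveal sensitive relationships. *Node differential privacy* [DMNS06, BBDS13, KNRS13, CZ13] prevents this by hiding the presence of any one node together with its edges. We ask how much this protection costs, in accuracy and in time.

Kalemaj, Raskhodnikova, Smith, and Tsourakakis [KRST23] gave the first node-private algorithm for the problem. Its error bound grows with the size of the graph, even for graphs of constant degree. It also solves linear programs with exponentially many constraints by the ellipsoid method, and finding a faster algorithm with the same guarantees was left open. We give a nearly linear-time algorithm with smaller error, and we show that the new error bound is optimal.

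**Instance-based accuracy.** One added node can merge all components, so no node-private algorithm is accurate on every graph. Following [KRST23], we measure error against $\Delta^*=\Delta^*(G)$, the least $\Delta$ for which $G$ has a spanning forest of maximum degree at most $\Delta$. This parameter can be far below the maximum degree of $G$. For example, it is at most $2$ whenever $G$ has a Hamiltonian path.

**Background on Lipschitz extensions.** A graph function is *$\Delta$-Lipschitz* if deleting a node changes it by at most $\Delta$. Such a function can be released with noise of order $\Delta/\varepsilon$. A sensitive statistic is usually handled by building a $\Delta$-Lipschitz substitute for each $\Delta$ and choosing $\Delta$ privately [BBDS13, KNRS13, CZ13, RS16]. The substitute in [KRST23] is the largest total weight of a fractional forest with degrees at most $\Delta$.

An approximate solver cannot simply be plugged into this scheme. The optimum may be of order $n$, so a relative error $\eta$ can raise the sensitivity to about $\eta n$. This breaks privacy unless $\eta$ is about $\Delta/n$.

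**Our Lipschitz underestimates.** We keep the forest polytope, but charge each node a penalty proportional to the $q$-th power of its degree, where $q$ is logarithmic in $n$. The resulting function $g_\Delta$ is $\Delta$-Lipschitz, and it can be evaluated quickly up to a small perturbation of $\Delta$.

The effect of that perturbation is controlled by the *gap* between the values of $g$ at two scales. The same gap controls the bias of $g_\Delta$. Thanks to the smooth penalty, the gap can itself be approximated with small relative error. A private search for a scale with a small gap therefore finds a scale where $g_\Delta$ is both close to the true answer and cheap to compute precisely.

### 1.1 Our Results

Graphs are finite, simple, and undirected. We write $n$ and $m$ for the numbers of nodes and edges of the input $G=(V,E)$. Neither is assumed to be public.

**Definition 1.1 (Node-privacy).** Two graphs are *node-neighbors* if deleting one node, with its edges, from one of them gives the other. An algorithm $\mathcal A$ is *$\varepsilon$-node-private* if $\Pr[\mathcal A(G)\in Y]\le e^{\varepsilon}\Pr[\mathcal A(G')\in Y]$ for all node-neighbors $G,G'$ and all measurable sets $Y$.

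Let $f_{\rm cc}(G)$ be the number of components, and let $f_{\rm sf}(G)=n-f_{\rm cc}(G)$ be the number of edges in a spanning forest. As in [KRST23], we work with $f_{\rm sf}$.

**Theorem 1.2 (Main theorem).** There are an absolute constant $C$ and an algorithm $\mathcal A$, with parameters $\varepsilon>0$, $\beta\in(0,\frac12]$, and $\alpha\in(0,1]$, such that the following hold.

1. $\mathcal A$ is $\varepsilon$-node-private.
2. On every graph $G$ with at least one edge, with probability at least $1-\beta$,
$$|\mathcal A(G)-f_{\rm sf}(G)|\le \frac{\Delta^*}{\varepsilon}\Big((1+\alpha)\ln\ln(\Delta^*+2)+\frac{C}{\alpha^2}\ln\frac1\beta\Big).\tag{1}$$
3. For $\varepsilon\le1$, the expected running time on every graph is $\frac{n+m}{\varepsilon}\cdot\mathrm{poly}\big(\frac1\alpha,\ln\frac{n}{\varepsilon\beta}\big)$. For $\varepsilon>1$, it is at most $\mathrm{poly}(\varepsilon)$ times the bound for $\varepsilon=1$.

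The same statement holds for $f_{\rm cc}$.

For comparison, the proof of [KRST23, Theorem 1.3] gives error $O\big(\frac{\Delta^*}{\varepsilon}\ln\frac{\ln n}{\beta}\ln\frac1\beta\big)$ in polynomial time. Theorem 1.2 removes $n$ from the error and answers the open question of that paper. We prove it in Sections 3 and 4.

#### 1.1.1 Relation to down-sensitivity

Our analysis depends only on an average of the largest degrees of a spanning forest. Let $d_F\in\mathbb R^V$ be the degree vector of a forest $F$.

**Definition 1.3 (Averaged degree).** For real $k>0$, let
$$\Lambda_k(G)=\max_{w\in[0,1]^V,\ \|w\|_1\le k}\ \ \min_{F\text{ spanning forest}}\langle w,d_F\rangle,\qquad \Delta^*_k(G)=\max\Big\{1,\frac{\Lambda_k(G)}k\Big\}.$$

We have $\Lambda_k\le k\Delta^*$, so $\Delta_k^*\le\Delta^*$ if $G$ has an edge. For integer $k$, the value $\Lambda_k$ is at most the sum of the $k$ largest degrees of any spanning forest.

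**Theorem 1.4 (Averaged-degree guarantee).** For every graph $G$ and every $0<k\le\ln(4/\beta)/\varepsilon$, bound (1) holds with both occurrences of $\Delta^*$ replaced by $\Delta_k^*$.

For an integer $k\ge1$, let $DS^k(G)$ be the largest decrease in $f_{\rm sf}$ caused by deleting at most $k$ nodes from an induced subgraph of $G$. Then $DS^1$ is the down-sensitivity [CZ13] used in [KRST23], and $DS^k\le k\cdot DS^1$.

**Lemma 1.5.** For all graphs $G$ and integers $k\ge1$, we have $\Lambda_k(G)\le4\,DS^k(G)$.

Hence, for $\varepsilon\le 1$, $k=\lfloor1/\varepsilon\rfloor$, and constant $\alpha,\beta$, our error on a graph with an edge is
$$O\big((DS^k(G)+k)\ln\ln(\Delta^*+2)\big).$$
This strengthens the bound $DS^1(G)\cdot\widetilde O(\ln\ln n/\varepsilon)$ of [KRST23, Theorem 1.5]. We prove Lemma 1.5 in Section 5.

#### 1.1.2 Optimality of the error

Both terms of (1) are necessary, regardless of running time, and the first has the best possible constant.

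**Theorem 1.6 (Lower bounds).** Let $\varepsilon\in(0,1]$, and let $\mathcal B$ be any $\varepsilon$-node-private algorithm for estimating $f_{\rm sf}$.

1. Let $\alpha\in(0,1)$, and let $D$ be an integer exceeding a constant that depends only on $\alpha$. There is a forest $G$ with $\sqrt D\le\Delta^*\le D$ and at most $2D\ln\ln D/\varepsilon$ nodes such that, with probability at least $1-\alpha$,
$$|\mathcal B(G)-f_{\rm sf}(G)|>(1-\alpha)\,\frac{\Delta^*\ln\ln D}{\varepsilon}.$$
2. For every $\beta\in(0,\frac14]$ and integer $\Delta\ge1$, there is a forest with $\Delta^*=\Delta$ on which $\mathcal B$ errs by at least $\Delta\ln(1/\beta)/(8\varepsilon)$ with probability greater than $\beta$.
3. Every graph $G$ has an induced subgraph on which $\mathcal B$ errs by at least $DS^{\lfloor1/\varepsilon\rfloor}(G)/2$ with probability greater than $1/4$.

Thus, at any fixed confidence, the optimal error guarantee in terms of $\Delta^*$ is $(1+o(1))\,\Delta^*\ln\ln\Delta^*/\varepsilon$ as $\Delta^*\to\infty$. We prove Theorem 1.6 in Section 6.

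#### 1.1.3 Performance on specific graph families

Geometric graphs in the plane have $\Delta^*\le6$; see [KRST23], whose error bound for them is $\widetilde O(\ln\ln n/\varepsilon)$. Ours is $O(\ln(1/\beta)/\varepsilon)$. Up to a constant, this is the error of the Laplace mechanism when only a single edge has to be hidden.

For a graph with a hub, take the disjoint union of a star with $s\geq 3$ leaves and a graph of bounded degree. Here $\Delta^*\ge s$, but $\Delta_k^*\le s/k+O(1)$. For constant $\beta$ and $\varepsilon\le1$, Theorem 1.4 gives error $O((s+1/\varepsilon)\ln\ln s)$, whereas bounds in terms of $\Delta^*$ are at least $s/\varepsilon$.

### 1.2 Prior Work on Private Graph Analysis

To our knowledge, neither the error nor the running time of [KRST23] had been improved for the parameter $\Delta^*$. Projections onto bounded-degree graphs give general node-private algorithms [JSW24, N2E25, ASS+26]. In particular, Aden-Ali et al. [ASS+26] give a nearly linear-time projection, as well as a nearly linear-time Lipschitz extension for sums of edge weights. These projections yield $(\varepsilon,\delta)$-privacy, and their guarantees depend on the degrees of the graph itself, rather than those of a spanning forest.

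Generic mechanisms for monotone functions [FDY22, LRSS25] apply to $f_{\rm sf}$. They can beat our error bound on particular graphs, but they enumerate all ways of deleting about $\ln(n/\beta)/\varepsilon$ or $\ln(1/\delta)/\varepsilon$ nodes. The faster mechanisms of [BLMS26] approximate the value of the function on subsamples. Transformations that make approximation algorithms private [BGMZ22, Tet22] require low global sensitivity, and they apply to $f_{\rm cc}$ under edge-privacy.

Several of our tools come from earlier work.

- The use of the forest polytope is due to [KRST23].
- We choose the scale by the sparse vector technique [DNR+09], which has been used before to select truncation thresholds [KTH+19]. We adapt its sharper analysis for monotone queries [LSL17] and use exponential noise as in [Dur23].
- For mean estimation, Dong and Yi [DY23] obtain doubly logarithmic factors from a doubling search and prove a corresponding lower bound. Our lower bound is a packing argument [HT10] of the same kind.
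- Combining multiplicative weights with dynamic spanning forests follows [CQ17, CQT21]. The latter paper solves the bounded-degree spanning tree LP to accuracy $\eta$ in time $\widetilde O(m/\eta^2)$. For our penalized problem, we obtain dependence $1/\eta$ using a power potential, as in load balancing [AAG+95], and a "be the leader" argument [KV05].

The new ingredients are the penalized underestimates, their evaluation algorithm, and the gap test that makes approximate evaluation compatible with pure privacy.

## 2 Preliminaries

The distribution $\mathrm{Lap}(b)$ has density $e^{-|z|/b}/(2b)$, and $\mathrm{Exp}(b)$ has density $e^{-z/b}/b$ on $z\ge0$. For both, $\Pr[|Z|>sb]=e^{-s}$. As usual, drawing noise and operating on it have unit cost.

**Lemma 2.1 (Standard facts; see [DR14]).** Adding $\mathrm{Lap}(\Delta/\varepsilon)$ to a $\Delta$-Lipschitz function is $\varepsilon$-node-private. Privacy parameters add under adaptive composition and are preserved by post-processing. If $H$ is obtained from $H'$ by deleting at most $t$ nodes, then the probabilities that an $\varepsilon$-node-private algorithm assigns to an event on $H$ and on $H'$ are within a factor $e^{\varepsilon t}$ of each other.

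**Theorem 2.2 (Dynamic spanning forests [HLT01]).** There is a deterministic data structure that, starting from $n$ isolated nodes, maintains a minimum spanning forest under insertions and deletions of weighted edges. It uses $O(\log^4n)$ amortized operations, including weight comparisons, per update.

A *forest* of $G$ is any acyclic set of edges, including the empty set. The forest polytope $\mathcal P(G)\subseteq\mathbb R^E$ is the convex hull of the indicator vectors of forests. For $x\in\mathcal P(G)$, let $|x|=\sum_ex(e)$ and $d_x(v)=\sum_{e\ni v}x(e)$.

Throughout, $q\ge2$ is an integer and $p=q/(q-1)$. For $z\ge0$ and $s>0$, differentiation gives
$$\frac sq\Big(\frac zs\Big)^q=\max_{u\ge0}\Big(uz-\frac sp\,u^p\Big),\quad\text{attained at }u=(z/s)^{q-1}.\tag{2}$$
Rescaling $w$ in Definition 1.3 shows that
$$\Lambda_k\le\Lambda_{k'}\le\frac{k'}k\Lambda_k\qquad\text{for }0<k\le k'.\tag{3}$$

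## 3 Smooth Lipschitz Underestimates for the Size of the Spanning Forest

In this section, we prove Theorems 1.2 and 1.4, using an evaluation procedure that is constructed in Section 4. We omit the argument $G$ when it is clear.

**Definition 3.1 (Penalized forest value).** For $\Delta>0$, let
$$g_\Delta(G)=\max_{x\in\mathcal P(G)}\Big\{|x|-\frac\Delta q\sum_{v\in V}\Big(\frac{d_x(v)}\Delta\Big)^q\Big\}.$$

This function has a dual description in terms of node prices. For $w\in\mathbb R_{\ge0}^V$, define
$$h_G(w)=\max_{F\text{ forest}}\big(|F|-\langle w,d_F\rangle\big),\qquad c(w)=\frac1p\sum_vw_v^p.$$
Since subsets of forests are forests,
$$h_G(w)=\max_{F\text{ forest}}\sum_{uv\in F}\max\{0,\,1-w_u-w_v\}.\tag{4}$$

**Lemma 3.2 (Properties of the underestimates).** For all $G$ and $\Delta>0$:

1. *(Duality)* $g_\Delta(G)=\min_{w\ge0}\big(h_G(w)+\Delta c(w)\big)$, and some minimizer lies in $[0,1]^V$.
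2. *(Underestimation)* $0\le g_\Delta\le f_{\rm sf}$, and $g_\Delta$ is nondecreasing and concave in $\Delta$.
3. *(Lipschitzness)* If $G'$ is obtained from $G$ by adding a node with any incident edges, then $g_\Delta(G)\le g_\Delta(G')\le g_\Delta(G)+\Delta$.
4. *(Smoothness)* If $0<\eta\le\frac1{2q}$, then $g_\Delta-g_{(1-\eta)\Delta}\le4q\eta\,(g_{2\Delta}-g_\Delta)$.

*Proof.* Let $W=\max\{1,(n/\Delta)^{q-1}\}$. By (2),
$$g_\Delta=\max_{x\in\mathcal P(G)}\ \min_{w\in[0,W]^V}\big(|x|-\langle w,d_x\rangle+\Delta c(w)\big).$$
The objective is continuous, affine in $x$, and convex in $w$, and both domains are compact and convex. By the minimax theorem, $g_\Delta=\min_{w\in[0,W]^V}(h_G(w)+\Delta c(w))$. For any $w\ge0$, replacing each $w_v$ by $\min\{w_v,1\}$ leaves (4) unchanged and does not increase $c(w)$. This proves Item 1.

The bounds in Item 2 hold because $0\in\mathcal P(G)$ and $|x|\le f_{\rm sf}$ on $\mathcal P(G)$. By Item 1, $g_\Delta$ is a minimum of nondecreasing affine functions of $\Delta$, which gives the rest of Item 2.

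For Item 3, extending an optimal $x$ for $G$ by zeros gives the first inequality. For the second, extend an optimal $w$ for $G$ by giving the new node price $1$. By (4), the value of $h$ is unchanged, while $c$ grows by $1/p\le1$.

For Item 4, let $x$ be optimal for $g_\Delta$, and let $P\ge0$ be its penalty. At scale $s\Delta$, the penalty of $x$ is $s^{1-q}P$. Taking $s=2$ gives $g_{2\Delta}\ge g_\Delta+P/2$. Also, $(1-\eta)^{1-q}\le(1-q\eta)^{-1}\le1+2q\eta$, so taking $s=1-\eta$ gives $g_{(1-\eta)\Delta}\ge g_\Delta-2q\eta P$. The two inequalities imply the claim. ∎

**Lemma 3.3 (Fast evaluation).** Let $\Delta\ge1$ and $1/\eta\ge2$ be integers. There is a deterministic algorithm $\mathtt{Eval}(G,q,\Delta,\eta)$ that returns a number $a$ with
$$g_{(1-\eta)\Delta}(G)-\eta\le a\le g_\Delta(G)$$
in time $\frac{n+m}{\eta}\cdot\mathrm{poly}\big(q,\ln\frac{n\Delta}\eta\big)$.

The proof is deferred to Section 4.

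### 3.1 The Gap Between Two Scales

Fix $\gamma=1/\lceil24/\alpha\rceil\le1/24$, and define the *gap*
$$Q_\Delta(G)=\frac{g_\Delta(G)-g_{\gamma\Delta}(G)}{\Delta}\ \ge0.$$
We first show that a small gap certifies a small bias, and that the gap is small once $\Delta$ is large enough.

**Lemma 3.4 (Gap and bias).** Suppose $n^{1/q}\le1+\gamma$.

1. If $k\ge(1+3\gamma)(Q_\Delta+1/q)$, then $f_{\rm sf}-g_\Delta\le\Lambda_k$.
2. If $k\ge1/q$ and $\gamma\Delta\ge2\Lambda_k/k$, then $Q_\Delta\le k$.

*Proof.* Hölder's inequality and Young's inequality $z\le z^p/p+1/q$ give
$$\|w\|_1\le n^{1/q}\|w\|_p\le(1+\gamma)\big(c(w)+1/q\big).\tag{5}$$
Restricting the maximum in the definition of $h_G$ to spanning forests gives
$$h_G(w)\ge f_{\rm sf}-\Lambda_{k'}\qquad\text{whenever }w\in[0,1]^V\text{ and }\|w\|_1\le k'.\tag{6}$$

For Item 1, let $w\in[0,1]^V$ be optimal for $g_\Delta$. Then
$$g_{\gamma\Delta}\le h_G(w)+\gamma\Delta c(w)=g_\Delta-(1-\gamma)\Delta c(w),$$
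so $c(w)\le Q_\Delta/(1-\gamma)$. By (5), $\|w\|_1\le\frac{1+\gamma}{1-\gamma}(Q_\Delta+1/q)\le k$. By (6), $g_\Delta\ge h_G(w)\ge f_{\rm sf}-\Lambda_k$.

For Item 2, let $w\in[0,1]^V$ be optimal for $g_{\gamma\Delta}$. Apply (6) with $k'=k+\|w\|_1$, followed by (3) and (5):
$$f_{\rm sf}-h_G(w)\le\frac{\Lambda_k}{k}\big(k+\|w\|_1\big)\le\frac{\gamma\Delta}2\Big(k+2c(w)+\frac2q\Big).$$
Hence $f_{\rm sf}-g_{\gamma\Delta}\le\gamma\Delta(k/2+1/q)\le\Delta k$. Since $g_\Delta\le f_{\rm sf}$, we get $Q_\Delta\le k$. ∎

The next procedure compares the gap with a threshold $\tau$. Its precision depends on $\tau$, but not on the gap, which may be of order $n$.

**Algorithm 1: $\mathtt{Test}(G,q,\Delta,\tau,\xi)$**

*Input:* a threshold $\tau\in\mathbb R$, and $\Delta,\xi$ such that $\gamma\Delta$ and $1/\xi$ are positive integers.

1. Set $\eta\gets\xi/(8q\lceil1+|\tau|\rceil)$.
2. Set $a\gets\mathtt{Eval}(G,q,\Delta,\eta)$ and $b\gets\mathtt{Eval}(G,q,\gamma\Delta,\eta)$.
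3. If $(a-b)/\Delta\le\tau$, *accept with value $a$*. Otherwise, *reject*.

**Lemma 3.5 (Gap test).** The following hold for every graph and every $q\ge2$.

1. If $\mathtt{Test}$ accepts with value $a$, then $Q_\Delta\le\tau+\xi$ and $g_\Delta-\xi\Delta\le a\le g_\Delta$.
2. If $\mathtt{Test}$ rejects, then $Q_\Delta>\tau-\xi$.

*Proof.* Write $Q=Q_\Delta$. By concavity,
$$g_\Delta-g_{(1-\eta)\Delta}\le\frac{\eta}{1-\gamma}(g_\Delta-g_{\gamma\Delta})\le2\eta\Delta Q.$$
By smoothness and monotonicity in the scale,
$$g_{\gamma\Delta}-g_{(1-\eta)\gamma\Delta}\le4q\eta\,(g_{2\gamma\Delta}-g_{\gamma\Delta})\le4q\eta\Delta Q.$$
So, by Lemma 3.3, both $g_\Delta-a$ and $g_{\gamma\Delta}-b$ lie in $[0,r\Delta]$, where
$$r=4q\eta(1+Q)\le\frac{\xi(1+Q)}{2(1+|\tau|)}.$$
In particular, $|(a-b)/\Delta-Q|\le r$.

If the test accepts, then $1+Q\le1+\tau+r\le1+|\tau|+(1+Q)/2$. Thus $1+Q\le2(1+|\tau|)$, so $r\le\xi$, and Item 1 follows.

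Suppose the test rejects. Item 2 is immediate if $Q>\tau$. Otherwise $r\le\xi$, and $Q\ge(a-b)/\Delta-r>\tau-\xi$. ∎

### 3.2 From the Underestimates to the Main Algorithm

The main algorithm chooses $q$ from a noisy node count. It then doubles the scale until the gap passes a noisy test.

**Algorithm 2: Node-private estimate of $f_{\rm sf}$**

*Input:* a graph $G$ and parameters $\varepsilon,\beta,\alpha$.

1. Set $\gamma\gets1/\lceil24/\alpha\rceil$, $\ \xi\gets\gamma/\lceil\varepsilon\rceil$, $\ k_0\gets\ln(4/\beta)/\varepsilon$, and $\varepsilon'\gets(1-9\gamma)\varepsilon$.
2. Draw independent $Z_0,\rho,Z\sim\mathrm{Lap}(1/(\gamma\varepsilon))$.
3. Set $\tilde n\gets n+Z_0$, $\ N\gets\max\{2,\lceil\tilde n+k_0/\gamma\rceil\}$, and $q\gets\lceil\varepsilon+2\ln N/\gamma\rceil$.
4. For $j=1,\dots,\lceil\log_2N\rceil+1$:
   - Draw an independent $\nu_j\sim\mathrm{Exp}(1/\varepsilon')$.
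   - Set $\Delta_j\gets2^j/\gamma$ and $\tau_j\gets2k_0/\gamma+\rho+\nu_j$.
   - If $\mathtt{Test}(G,q,\Delta_j,\tau_j,\xi)$ accepts with value $a$, return $a+\Delta_jZ$.
5. Return $0$.

**Lemma 3.6 (Privacy).** Releasing both $\tilde n$ and the output of Algorithm 2 is $\varepsilon$-node-private.

*Proof.* Releasing $\tilde n$ is $\gamma\varepsilon$-node-private. Condition on its value, which fixes $N$ and $q$. Let $G,G'$ be node-neighbors, and write $Q_j=Q_{\Delta_j}$. Set $\ell=-\gamma$ if $G'$ is the larger graph, and $\ell=-1$ otherwise. By Item 3 of Lemma 3.2, for all $j$,
$$\ell\le Q_j(G')-Q_j(G)\le\ell+1+\gamma.$$

Fix $j$. Let $\Omega_j(G)$ be the set of noise vectors $\omega=(\rho,\nu_1,\dots,\nu_j)$ for which the run on $G$ returns in iteration $j$. Translate $\omega$ to $\omega'$ by setting
$$\rho'=\rho+\ell-2\gamma,\qquad\nu_j'=\nu_j+1+5\gamma,\qquad\nu_i'=\nu_i\ \ (i<j),$$
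and let $\tau_i'$ be the resulting thresholds.

We claim that $\omega\in\Omega_j(G)$ implies $\omega'\in\Omega_j(G')$. We use Lemma 3.5 on both graphs, together with $\xi\le\gamma$. For $i<j$, the test on $G$ rejects, so
$$Q_i(G')>\tau_i-\gamma+\ell=\tau_i'+\gamma,$$
and the test on $G'$ cannot accept. In iteration $j$, the test on $G$ accepts, so
$$Q_j(G')\le\tau_j+\ell+1+2\gamma=\tau_j'-\gamma,$$
and the test on $G'$ cannot reject. This proves the claim.

The joint density $\varphi$ of the noise vector satisfies
$$\varphi(\omega)\le e^{(1+2\gamma)\gamma\varepsilon+(1+5\gamma)\varepsilon'}\varphi(\omega').$$
Here we use that $\nu_j$ is shifted upward, so it stays in the support of its distribution.

The accepted values $a$ and $a'$ in the two runs may depend on the noise. However, Lemma 3.5 and Item 3 of Lemma 3.2 always give $|a-a'|\le(1+\gamma)\Delta_j$. Thus, for every measurable $Y$,
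$$\Pr_Z[a+\Delta_jZ\in Y]\le e^{(1+\gamma)\gamma\varepsilon}\Pr_Z[a'+\Delta_jZ\in Y].$$
Multiply the last two inequalities, integrate over $\Omega_j(G)$, and sum over $j$. The event that all tests reject is handled by the same shift of $\rho$ alone. Including the release of $\tilde n$, the privacy parameter is at most
$$\gamma\varepsilon+(1+2\gamma)\gamma\varepsilon+(1+\gamma)\gamma\varepsilon+(1+5\gamma)(1-9\gamma)\varepsilon=(1-\gamma-42\gamma^2)\varepsilon\le\varepsilon.\qquad∎$$

*Proof of Theorems 1.2 and 1.4.* Let $\mathcal A$ be Algorithm 2. It is private by Lemma 3.6.

We next bound its error. Let $D=\Delta^*_{k_0}(G)$ and $j^*=\lceil\log_2D\rceil+1$. Then
$$2D\le2^{j^*}\le4D\qquad\text{and}\qquad j^*\le4\ln(D+2).$$
Regard $\nu_1,\nu_2,\dots$ as drawn in advance. Each of the following four events fails with probability at most $\beta/4$:
$$|Z_0|\le\frac{k_0}\gamma,\qquad|\rho|\le\frac{k_0}\gamma,\qquad|Z|\le\frac{k_0}\gamma,\qquad\max_{j\le j^*}\nu_j\le\frac{\ln(4j^*/\beta)}{\varepsilon'}.$$
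Assume that all four hold. Then $N\ge n$, so $n^{1/q}\le e^{\gamma/2}\le1+\gamma$ and Lemma 3.4 applies. Also $N\ge D$, so $j^*$ is within the range of the loop. Both $\xi$ and $1/q$ are at most $1/\varepsilon\le k_0/2$.

Since $\gamma\Delta_{j^*}\ge2D\ge2\Lambda_{k_0}/k_0$, Item 2 of Lemma 3.4 gives $Q_{\Delta_{j^*}}\le k_0$. Moreover, $\tau_{j^*}\ge k_0/\gamma\ge k_0+\xi$. By Lemma 3.5, the test in iteration $j^*$ cannot reject. So the algorithm returns in some iteration $j\le j^*$.

In that iteration, Lemma 3.5 gives $Q_{\Delta_j}+1/q\le\tau_j+k_0$. Using $\ln4\le\varepsilon k_0$, we also have
$$\tau_j\le\frac{3k_0}\gamma+\frac1{1-9\gamma}\Big(\frac{\ln\ln(D+2)}\varepsilon+2k_0\Big).$$
Since $\frac{1+3\gamma}{1-9\gamma}\le1+24\gamma\le1+\alpha\le2$, it follows that
$$(1+3\gamma)\Big(Q_{\Delta_j}+\frac1q\Big)\le k_1:=(1+\alpha)\frac{\ln\ln(D+2)}\varepsilon+\frac{7k_0}\gamma.$$
As $k_1\ge k_0$, Item 1 of Lemma 3.4 and (3) give $0\le f_{\rm sf}-g_{\Delta_j}\le\Lambda_{k_1}\le k_1D$. The output differs from $g_{\Delta_j}$ by at most
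$$\Delta_j(\xi+|Z|)\le\frac{4D}\gamma\Big(k_0+\frac{k_0}\gamma\Big)\le\frac{5Dk_0}{\gamma^2}.$$
Altogether,
$$|\mathcal A(G)-f_{\rm sf}(G)|\le(1+\alpha)\frac{D\ln\ln(D+2)}\varepsilon+\frac{6Dk_0}{\gamma^2}.$$
We have $k_0\le3\ln(1/\beta)/\varepsilon$ and $1/\gamma\le25/\alpha$. By (3), $D\le\Delta_k^*$ for all $k\le k_0$. This proves Theorem 1.4, and hence (1).

To estimate $f_{\rm cc}$, return $\tilde n-\mathcal A(G)$. This is private by Lemma 3.6, and on the same four events it adds at most $k_0/\gamma$ to the error.

Finally, we bound the running time. There are $O(\ln N)$ iterations. By Lemma 3.3, iteration $j$ takes time
$$(n+m)(1+|\tau_j|)\cdot\mathrm{poly}\big(1/\gamma,\lceil\varepsilon\rceil,\ln N,\ln (2n),\ln(2+|\tau_j|)\big).$$
The thresholds are identically distributed and independent of $N$. Furthermore, $|\tau_j|\le(k_0/\gamma)(2+X_1+X_2)$ and $N\le n+2+(k_0/\gamma)(1+X_3)$, where the $X_i\sim\mathrm{Exp}(1)$ are rescalings of $|\rho|$, $\nu_j$, and $|Z_0|$. All moments of the $X_i$ are finite constants, so taking expectations gives Item 3 of Theorem 1.2. ∎

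## 4 Evaluating the Underestimates in Nearly Linear Time

In this section, we prove Lemma 3.3. We begin with an overview. The algorithm averages a long sequence of forests. Each node has a price determined by its average degree so far, and each forest is optimal for the current prices. Prices are computed from stored counters, which are refreshed only when they become noticeably out of date. There are polynomially many rounds, but each counter is refreshed only $\widetilde O(q/\eta)$ times, and the rounds between refreshes can be skipped.

For $L\in\mathbb R^V_{\ge0}$ and $t>0$, define the potential
$$\Phi(L,t)=\frac{t\Delta}q\sum_v\Big(\frac{L_v}{t\Delta}\Big)^q=\max_{w\ge0}\big(\langle w,L\rangle-t\Delta\,c(w)\big).\tag{7}$$
The second equality is (2), and the maximizer is $w_v=(L_v/(t\Delta))^{q-1}$.

**Algorithm 3: $\mathtt{Eval}(G,q,\Delta,\eta)$**

1. If $G$ has no edges, return $0$.
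2. Set $\sigma\gets\eta/(4q)$, $\ t_0\gets n/\sigma$, and $T\gets2nt_0/\eta$.
3. Set $S\gets0$. Set $t$, $\hat t$, and all $L_v$ and $\hat L_v$ to $t_0$.
4. While $t<T$:
   - For all $v$, let $\hat w_v=\big((1+2\sigma)\hat L_v/(\hat t\Delta)\big)^{q-1}$.
   - Let $F$ be a forest maximizing $|F|-\langle\hat w,d_F\rangle$.
   - Set $S\gets S+|F|$, $\ L\gets L+d_F$, and $t\gets t+1$.
   - *(Refresh.)* For each $v$ with $L_v\ge(1+\sigma)\hat L_v$, set $\hat L_v\gets L_v$. If $t\ge(1+\sigma)\hat t$, set $\hat t\gets t$.
5. Return $a=(S-\Phi(L,T))/T$.

Note that $t_0$ and $T$ are integers. Lemma 3.3 is trivial for graphs without edges. For other graphs, it follows from the next two claims.

**Claim 4.1.** The output satisfies $g_{(1-\eta)\Delta}-\eta\le a\le g_\Delta$.

*Proof.* Let $x$ be the average of the indicator vectors of the $T-t_0$ chosen forests and of $t_0$ empty forests. Then $x\in\mathcal P(G)$, $|x|=S/T$, and $d_x\le L/T$ coordinatewise. So $a$ is at most the objective value of $x$ in Definition 3.1. This proves the upper bound.

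For the lower bound, consider a round that uses the stored values $\hat L,\hat t$ and changes $(L,t)$ to $(L',t+1)$, where $L'=L+d_F$. At the start of the round, $\hat L_v\le L_v<(1+\sigma)\hat L_v$ and $\hat t\le t<(1+\sigma)\hat t$. Each counter grows by at most $n=\sigma t_0$, and every stored value is at least $t_0$. Hence
$$\hat L_v\le L_v'\le(1+2\sigma)\hat L_v,\qquad\hat t\le t+1\le(1+2\sigma)\hat t,$$
and therefore
$$\frac{L'_v}{t+1}\le(1+2\sigma)\frac{\hat L_v}{\hat t}\le(1+2\sigma)^2\frac{L_v'}{t+1}.$$
Let $w$ be the maximizer in (7) for $(L',t+1)$. The left inequality gives $w\le\hat w$. Since $(q-1)p=q$, the right inequality gives $c(\hat w)\le(1+2\sigma)^{2q}c(w)\le e^\eta c(w)$. Thus $c(w)\ge(1-\eta)c(\hat w)$.

Using the same $w$ in (7) to bound $\Phi(L,t)$ from below, we obtain
$$\Phi(L',t+1)-\Phi(L,t)\le\langle w,d_F\rangle-\Delta c(w)\le\langle\hat w,d_F\rangle-(1-\eta)\Delta c(\hat w).$$
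So, in this round, $S-\Phi$ grows by at least
$$|F|-\langle\hat w,d_F\rangle+(1-\eta)\Delta c(\hat w)=h_G(\hat w)+(1-\eta)\Delta c(\hat w)\ge g_{(1-\eta)\Delta},$$
where the last step is Item 1 of Lemma 3.2.

Initially, $\Phi=t_0n\Delta^{1-q}/q\le t_0n$. Summing over the rounds and using $g_{(1-\eta)\Delta}\le n$, we get
$$Ta\ge(T-t_0)\,g_{(1-\eta)\Delta}-t_0n\ge T g_{(1-\eta)\Delta}-2t_0n=T\big(g_{(1-\eta)\Delta}-\eta\big).\qquad∎$$

**Claim 4.2.** Algorithm 3 can be implemented in time $\frac{n+m}\eta\cdot\mathrm{poly}\big(q,\ln\frac{n\Delta}\eta\big)$.

*Proof.* The counters $L_v$ and $t$ stay in $[t_0,nT]$, and a refresh multiplies a stored value by at least $1+\sigma$. So each stored value is refreshed at most
$$R=\log_{1+\sigma}(2n^2/\eta)=O\Big(\frac q\eta\ln\frac n\eta\Big)$$
times.

*Maintaining the forest.* Give each edge $uv$ the profit $1-\hat w_u-\hat w_v$. We take $F$ to be the maximum-profit spanning forest of the subgraph of edges with positive profit, with ties broken by a fixed order on the edges. We maintain $F$ by applying Theorem 2.2 to the negated profits.

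When $\hat L_v$ is refreshed, we recompute $\hat w_v$, delete the edges at $v$, and reinsert those of positive profit. When $\hat t$ is refreshed, we do this for all nodes. In total, there are $O(nR)$ price computations and $O(mR)$ updates. Each update adds at most one edge to $F$ and removes at most one, so we can also maintain $|F|$ and $d_F$.

*Skipping rounds.* Between refreshes, $F$ is fixed, so $L_v$ is an affine function of $t$ with slope $d_F(v)$. For each $v$, we store this function instead of updating $L_v$ in every round. One division gives the first time at which $L_v$ would reach $(1+\sigma)\hat L_v$; this time is infinite if the slope is $0$. We keep these times in a priority queue, together with $T$ and the next refresh time of $\hat t$. Whenever $d_F(v)$ or $\hat L_v$ changes, we update the function and the key of $v$.

The simulation repeatedly jumps to the smallest key and adds $|F|$ times the number of elapsed rounds to $S$. It then collects all refreshes due at that time and performs them. This reproduces Algorithm 3 exactly, with $O((n+m)R)$ queue operations.

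*Size of the numbers.* All counters are integers. The prices, the profits, and the output are rationals with $O(q\ln(nq\Delta/\eta))$ bits. Exact arithmetic therefore costs $\mathrm{poly}(q,\ln(n\Delta/\eta))$ per operation, and the claim follows. ∎

## 5 Down-Sensitivity and the Averaged Degree

In this section, we prove Lemma 1.5. Given node weights, we build a spanning forest that avoids heavy nodes for as long as possible, and we charge its cost to the level sets of the weights.

*Proof of Lemma 1.5.* Fix $w\in[0,1]^V$ with $\|w\|_1\le k$. Give each edge $uv$ the length $\max\{w_u,w_v\}$, and let $F$ be the minimum spanning forest found by Kruskal's algorithm.

For $s\in[0,1]$, let $X_s=\{v:w_v>s\}$. The edges of length at most $s$ are exactly the edges of $G\setminus X_s$, and those that belong to $F$ form a spanning forest of $G\setminus X_s$. So $F$ has exactly $f_{\rm sf}(G)-f_{\rm sf}(G\setminus X_s)$ edges longer than $s$. Deleting $X_s$ in groups of at most $k$ nodes bounds this number by $\lceil|X_s|/k\rceil\, DS^k(G)$. Since $\int_0^1|X_s|\,ds=\|w\|_1\le k$,
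$$\langle w,d_F\rangle\le2\sum_{uv\in F}\max\{w_u,w_v\}\le2\,DS^k(G)\int_0^1\Big(\frac{|X_s|}k+1\Big)ds\le4\,DS^k(G).$$
Maximizing over $w$ proves the lemma. ∎

## 6 Optimality of Our Error Bound

In this section, we prove Theorem 1.6. For the first item, we place about $\ln D$ star forests, whose answers are well separated, close to a single graph.

*Proof of Item 1 of Theorem 1.6.* Let $\lambda=\ln\ln D/\varepsilon$ and $t=\lfloor(1-\alpha/3)\lambda\rfloor$. Let $B=\lceil7/\alpha\rceil$, and let $I$ be the set of powers of $B$ in $[\sqrt D,D]$. Since $\varepsilon\le1$, for $D$ large enough in terms of $\alpha$ we have
$$t\ge(1-2\alpha/3)\lambda\qquad\text{and}\qquad|I|\ge\frac{\ln D}{3\ln B}.$$

Let $G_0$ consist of $tD$ isolated nodes. For $s\in I$, obtain $G_s$ by adding $t$ nodes and joining them to pairwise disjoint sets of $s$ nodes of $G_0$. Then $G_s$ is a forest with $t(D+1)\le2D\lambda$ nodes, $\Delta^*(G_s)=s$, and $f_{\rm sf}(G_s)=ts$.

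Let $Y_s$ be the closed interval of radius $(1-\alpha)\lambda s$ around $ts$. Then $Y_s\subseteq[\alpha\lambda s/3,\,2\lambda s]$. These intervals are pairwise disjoint because $B\alpha/3>2$. By Lemma 2.1,
$$\sum_{s\in I}\Pr[\mathcal B(G_s)\in Y_s]\le e^{\varepsilon t}\sum_{s\in I}\Pr[\mathcal B(G_0)\in Y_s]\le(\ln D)^{1-\alpha/3}.$$
So some $s\in I$ has $\Pr[\mathcal B(G_s)\in Y_s]\le3\ln B\cdot(\ln D)^{-\alpha/3}$, which is at most $\alpha$ for large $D$. ∎

The graphs $G_s$ with $s\in I$ all have the same number of nodes, so Item 1 also holds for estimating $f_{\rm cc}$. The remaining items use a standard two-point argument.

**Claim 6.1.** Suppose $H$ is obtained from $H'$ by deleting at most $t$ nodes, and $f_{\rm sf}(H')-f_{\rm sf}(H)=2r$. Then, on one of the two graphs, $\mathcal B$ errs by at least $r$ with probability at least $1/(1+e^{\varepsilon t})$.

*Proof.* Let $\pi$ be the larger of the two probabilities of erring by at least $r$. Let $Y$ be the open interval of radius $r$ around $f_{\rm sf}(H)$. Then $1-\pi\le\Pr[\mathcal B(H)\in Y]\le e^{\varepsilon t}\Pr[\mathcal B(H')\in Y]\le e^{\varepsilon t}\pi$. ∎

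*Proof of Items 2 and 3 of Theorem 1.6.* For Item 2, let $\lambda=\frac1\varepsilon\ln\frac{1-\beta}\beta>1$ and $t=\lceil\lambda\rceil-1$. Then $\lambda/2\le t<\lambda$, so $1/(1+e^{\varepsilon t})>\beta$. Let $H'$ consist of $t+1$ disjoint stars with $\Delta$ leaves each, and obtain $H$ by deleting $t$ of the centers. Both graphs have $\Delta^*=\Delta$. Since $1-\beta\ge\sqrt\beta$, Claim 6.1 applies with
$$r=\frac{t\Delta}2\ge\frac{\lambda\Delta}4\ge\frac{\Delta\ln(1/\beta)}{8\varepsilon}.$$

For Item 3, apply Claim 6.1 with $t=\lfloor1/\varepsilon\rfloor$ to a pair of induced subgraphs attaining $DS^t(G)$, and use $1/(1+e)>1/4$. ∎

## 7 Conclusion

We determined the optimal error of node-private component counting in terms of $\Delta^*$, including the leading constant, and attained it in expected time $\widetilde O((n+m)/\varepsilon)$. This time is nearly linear whenever $1/\varepsilon$ is at most polylogarithmic in $n$. It remains open whether the factor $1/\varepsilon$ can be removed from the running time. One route would be a Lipschitz extension of $f_{\rm sf}$, accurate on all graphs with a low-degree spanning forest, that can be evaluated exactly in nearly linear time.
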